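# Submodular Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-service problem of Backurs and Har-Peled, one places a set $C$ of $k$ centers in $\mathbb R^d$ so as to maximize $\sum_{p\in P}\varphi(\mathsf d(p,C))$, where $P$ is a set of $n$ clients and $\varphi$ is non-increasing. In fixed dimension, there is an approximation scheme for every $\varphi$. We determine, for every $\varphi$ and up to a factor of $1-1/e$, the best polynomial-time approximation ratio when the dimension is part of the input. It is governed by the single number
$$J(\varphi)=\lim_{\eta\downarrow0}\ \inf_{\ell}\ \frac{\varphi((1+\eta)\ell)}{\varphi(\ell)}.$$
The ratio $(1-1/e)J(\varphi)-\varepsilon$ is achievable, and under randomized Gap-ETH the ratio $J(\varphi)+\varepsilon$ is not. Thus, although the objective is always submodular, a constant approximation exists if and only if $\varphi(2\ell)=\Omega(\varphi(\ell))$. For Gaussian service, quasi-polynomial time is both necessary and sufficient for a constant approximation. We also show that, for every non-trivial $\varphi$, approximation schemes must be doubly exponential in $d$. This answers a question of Backurs and Har-Peled.

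## 1. Introduction

Clustering asks for a few centers that represent a large data set well. In learning applications the data typically has many coordinates, so one needs algorithms whose running time is polynomial in the dimension.

For $k$-median, $k$-means and $k$-center, this requirement costs only a constant factor in the quality of the solution. This paper studies a maximization version of clustering in which the cost can be much higher, and determines when that happens.

**Clustering by quality of service.** Backurs and Har-Peled [BH20] proposed to measure a clustering by the total service that the clients receive, where service decays with the distance to the nearest center. This objective is robust to outliers and is submodular. Submodularity suggests that the greedy algorithm always gives a constant approximation. However, a greedy step optimizes over all of $\mathbb R^d$, and their implementation of it takes $n^{O(d)}$ time.

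Their main result is a $(1-\varepsilon)$-approximation in $n^{\varepsilon^{-O(d)}}$ time. They asked whether the dependence on $d$ can be improved, at least for functions such as $1/(1+\ell)$ and $1/(1+\ell^2)$.

**Formal problem statement: $k$-service.** Fix a non-increasing function $\varphi:[0,\infty)\to[0,\infty)$. The input is an integer $k$ and a set $P\subseteq\mathbb R^d$ of $n$ points, where $d$ is arbitrary. The output is a set $C\subseteq\mathbb R^d$ of $k$ centers, and its value is $\sum_{p\in P}\varphi(\mathsf d(p,C))$.

**Our results.** The lower bounds below assume randomized Gap-ETH.

1. For every $\varphi$, the best polynomial-time approximation ratio lies between $(1-1/e)J(\varphi)$ and $J(\varphi)$ (Theorem 5.5). In particular, a constant approximation exists exactly when $\varphi(2\ell)=\Omega(\varphi(\ell))$. No continuity or other regularity of $\varphi$ is assumed.
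2. For $\varphi(\ell)=\exp(-\ell^q)$, which includes the Gaussian, a constant approximation takes between $n^{\Omega(\sqrt{\log n})}$ and $n^{O(\log n\log\log n)}$ time. In polynomial time one can achieve ratio $n^{-\delta}$ for every $\delta>0$, but not $n^{-o(1)}$ (Theorem 5.6).
3. If $\varphi$ is not constant on $(0,\infty)$, then for some $\varepsilon>0$ there is no $(1-\varepsilon)$-approximation in $n^{2^{o(d)}}$ time (Theorem 6.1). So the doubly exponential dependence in [BH20] is unavoidable, including for the two functions above.

The algorithms combine known tools. The contribution is in the lower bounds.

**Related work.** Coverage problems in low dimensions are studied in [CDRS18, BCM26]. In high dimensions, the closest work concerns $k=1$, where the task is to find the mode of a kernel density estimate. Lee et al. [LLMPT21] gave a quasi-polynomial approximation scheme for the Gaussian kernel. Luo et al. [LMW23] extended it to other kernels, proved NP-hardness for the box kernel, and asked about hardness for kernels such as the Gaussian. Earlier, Ben-David et al. [BES02] showed that the densest unit ball is NP-hard to approximate within some constant.

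For the minimization objectives, constant-factor hardness in high dimensions appears in [GI03, ACKS15, CKL21], and lower bounds on running time in low dimensions appear in [CKSS26]. Theorem 6.1 builds on the $k$-means hardness of Awasthi et al. [ACKS15]. We are not aware of an earlier result that rules out all constant approximations for $k$-service with a smooth, positive service function.

**Covering by balls.** The first two results come from one gap problem. We show that $n^{\Omega(1/\sqrt\eta)}$ time is needed to distinguish between the following cases:

- $k$ unit balls cover almost all of $P$;
- any $k$ balls of radius $1+\eta$ cover almost none of $P$.

To handle an arbitrary $\varphi$, the covered fraction must tend to zero while $\eta$ stays fixed. For fixed $\eta$ the problem is solvable in polynomial time, so an NP-hardness reduction cannot be expected to give this.

There are two obstacles. First, a center need not encode a Boolean assignment. We draw the clients from a slightly perturbed uniform distribution on $\{\pm1\}^d$. The negative quartic term of $\ln\cosh$ then forces most coordinates of a good center to have nearly the same absolute value.

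Second, one good assignment gives one good ball, which contains a vanishing fraction of the clients. We use secret sharing to turn one assignment into a pairwise independent distribution of equally good assignments. Sampling from it covers almost all the clients.

Randomizing a witness in order to obtain a cover is an idea of Feige and Kilian [FK98], who used it for the chromatic number. The covering step is the random coding argument of rate-distortion theory [CT06].

**Paper organization.** Section 2 collects definitions and tools, and Section 3 gives the algorithm. The reduction is described in Section 4 and analyzed in Section 5. Section 6 deals with approximation schemes.

## 2. Preliminaries

**Notations.** We write $\mathsf d(p,C)=\min_{c\in C}\|p-c\|$. For a vector $x$ and a set $T$ of coordinates, let $x_T=\prod_{i\in T}x_i$. Balls are closed.

### 2.1. Service functions and their jumps

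A *service function* is a non-increasing function $\varphi:[0,\infty)\to[0,\infty)$. We normalize $\varphi(0)=1$. We also assume that $\varphi(\ell)>0$ for some $\ell>0$, since otherwise the problem is trivial. Let
$$\rho(C)=\sum_{p\in P}\varphi(\mathsf d(p,C))\qquad\text{and}\qquad \mathrm{opt}=\sup_{|C|\le k}\rho(C).$$
An $\alpha$-approximation outputs at most $k$ centers with $\rho(C)\ge\alpha\cdot\mathrm{opt}$.

The function $\varphi$ is fixed and, as in [BH20], can be evaluated efficiently. Inputs and outputs have rational coordinates. Algorithms may be randomized, with bounded error.

**Definition 2.1.** For $\eta>0$, let
$$J_\eta(\varphi)=\inf\left\{\frac{\varphi((1+\eta)\ell)}{\varphi(\ell)}\ \middle|\ \ell>0,\ \varphi(\ell)>0\right\}.$$
The *jump ratio* of $\varphi$ is $J(\varphi)=\lim_{\eta\downarrow 0}J_\eta(\varphi)=\sup_{\eta>0}J_\eta(\varphi)$. The function is *doubling* if $J_1(\varphi)>0$.

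We have $J\ge J_1\ge (J_\eta)^{\lceil1/\eta\rceil}$. Hence $J(\varphi)>0$ if and only if $\varphi$ is doubling. For example:

- $J=1$ for $1/(1+\ell)$ and for $1/(1+\ell^2)$.
- $J=0$ for $e^{-\ell^2}$, for $e^{-\ln^2(1+\ell)}$, and for every function of bounded support.
- $J=\alpha$ for the function that equals $1$ on $[0,1]$ and $\alpha$ beyond.

### 2.2. Submodularity and candidate centers

The function $\rho$ is monotone and submodular [BH20]. So, for any finite $F\subseteq\mathbb R^d$, greedily choosing $k$ points of $F$ yields at least a $1-1/e$ fraction of the service of the best $k$ points of $F$ [NWF78].

Shenmaier [She19] constructed candidate sets that approximate all distances at once. For completeness, Appendix A proves the version we use.

**Lemma 2.2.** *Given $P$ and $\eta\in(0,1)$, one can compute, in $d\,(n/\eta)^{O(\eta^{-1}\log(2/\eta))}$ time, a set $F$ with the following property. For every $c\in\mathbb R^d$ there is $y\in F$ such that $\|y-p\|\le(1+\eta)\|c-p\|$ for all $p\in P$.*

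### 2.3. The hardness assumption

Randomized Gap-ETH [Din16, MR17] asserts that the following holds for some $\delta_0>0$. Consider 3CNF formulas with $N$ variables and $O(N)$ clauses. No randomized algorithm running in $2^{\delta_0N}$ time distinguishes satisfiable formulas from those in which every assignment violates a $\delta_0$ fraction of the clauses.

The standard gap-preserving reductions to Max-Cut, including degree reduction by expanders [PY91], have linear size. They give the following form of the assumption.

**Fact 2.3.** *Under randomized Gap-ETH, there are an integer $D\ge2$ and rational constants $g,\delta_1\in(0,1)$ for which the following holds. The input is a simple graph $G$ with $N$ vertices, $m$ edges and maximum degree at most $D$, and an integer $0\le K\le m$. Let $d=3(N+m)$. No randomized algorithm running in $2^{\delta_1d}$ time distinguishes* yes-instances, *where $\mathrm{maxcut}(G)\ge K$, from* no-instances, *where $\mathrm{maxcut}(G)\le K-gd$.*

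### 2.4. Probabilistic tools

Let $Z$ be a function of independent random variables, and suppose that changing the $i$th variable changes $Z$ by at most $c_i$. The bounded differences inequalities [BLM13] state that
$$\ln\mathbb E e^{Z}\le\mathbb EZ+\tfrac18\sum_ic_i^2\qquad\text{and}\qquad\operatorname{Var}Z\le\tfrac14\sum_ic_i^2.\tag{2.1}$$

A *dependency graph* for $Y_1,\dots,Y_d$ is a graph on the indices in which any two disjoint sets with no edge between them index independent families. Recall that the cumulants of a bounded variable $X$ are defined by $\ln\mathbb Ee^{tX}=\sum_{r\ge1}\kappa_r(X)t^r/r!$ near $t=0$.

**Theorem 2.4** (Féray, Méliot and Nikeghbali [FMN16, Chapter 9]). *If $|Y_i|\le1$ for all $i$, and the variables have a dependency graph of maximum degree $\Delta$, then for all $r\ge1$,*
$$\Big|\kappa_r\Big(\sum_iY_i\Big)\Big|\le2^{r-1}r^{r-2}(\Delta+1)^{r-1}d.$$

Finally, balls in $\mathbb R^d$ have VC dimension $d+1$. So, for $n$ independent samples from a distribution $\mu$, with probability $1-o(1)$ every ball $B$ contains at most
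$$n\mu(B)+O\big(\sqrt{dn\log n}\big)\tag{2.2}$$
of the samples [VC71].

## 3. Computing a good solution

**Lemma 3.1.** *For every service function $\varphi$ and every fixed $\varepsilon>0$, one can compute a $((1-1/e)J(\varphi)-\varepsilon)$-approximation in time polynomial in $n$ and $d$.*

*Proof.* Run the greedy algorithm on the set $F$ of Lemma 2.2. Any set $C^*$ of $k$ centers can be moved into $F$ while stretching all distances by at most $1+\eta$. So the output $C$ satisfies
$$\rho(C)\ge(1-1/e)\sum_{p\in P}\varphi\big((1+\eta)\mathsf d(p,C^*)\big)\ge(1-1/e)J_\eta(\varphi)\rho(C^*).\tag{3.1}$$
Choose a constant $\eta$ with $J_\eta\ge J-\varepsilon$. ∎

**Lemma 3.2.** *Let $\varphi(\ell)=\exp(-\ell^q)$, and fix $q,\varepsilon,\delta>0$. One can compute a $(1-1/e-\varepsilon)$-approximation in $d\,n^{O(\log n\log\log n)}$ time, and an $\Omega(n^{-\delta})$-approximation in polynomial time.*

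*Proof.* We have $\mathrm{opt}\ge1$. Hence the clients that receive service less than $\varepsilon/n$ from an optimal solution contribute at most $\varepsilon\cdot\mathrm{opt}$ in total. Every other client is at a distance $\ell$ with $\ell^q\le\ln(n/\varepsilon)$. Stretching this distance by $1+\eta$ multiplies its service by at least $(\varepsilon/n)^{O(\eta)}$. Apply the first inequality of (3.1), with $\eta$ a small multiple of $1/\log n$ for the first claim, and a small constant for the second. ∎

## 4. The reduction

Let $(G,K)$ be an instance from Fact 2.3, with $d$ sufficiently large. The reduction has a rational parameter $\gamma$ satisfying
$$C_0d^{-1/6}\le\gamma\le1/C_0,\tag{4.1}$$
where $C_0$ is a sufficiently large constant. Set
$$\nu=D^{-3},\qquad\theta=\nu g/110,\qquad c_0=\theta\nu g/24,\qquad\beta=\theta\gamma.$$

**The coordinates.** Every vertex $v$ has three coordinates $(v,1),(v,2),(v,3)$, and every edge $e$ has three coordinates $(e,1),(e,2),(e,3)$. This makes $d$ coordinates. Every edge $e=uv$ defines four signed *triples*:

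- $T=\{(u,j),(v,j),(e,j)\}$, with sign $b_T=+1$, for $j=1,2,3$;
- $T=\{(e,1),(e,2),(e,3)\}$, with sign $b_T=-1$.

Each coordinate lies in at most $D$ triples. For $\sigma\in\{\pm1\}^d$, let $\mathrm{val}(\sigma)=\sum_Tb_T\sigma_T$.

**The clients.** Define a distribution $\mu$ on points $p\in\{\pm1\}^d$ as follows.

1. Every coordinate independently selects at most one of the triples containing it, each with probability $1/D$. A triple is *active* if all three of its coordinates selected it. Thus each triple is active with probability $\nu$, and active triples are disjoint.
2. On each active triple $T$, independently draw the three signs, giving each pattern probability $(1+\beta b_Tp_T)/8$.
3. Draw the remaining signs independently and uniformly.

The set $P$ consists of $n=\lceil e^{2\gamma^2d}\rceil$ independent samples from $\mu$.

**The radius and the number of centers.** Define
$$R=\sqrt{(1-\gamma^2)d},\qquad\Gamma=3c_0\gamma^4d,\qquad H(v)=-\frac{\gamma^2d}2+\gamma^4\Big(\theta\nu v-\frac d{12}\Big).$$
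Let $H_1=H(2m+2K)$. Take $k$ to be an integer between $e^{\Gamma-H_1}$ and $2e^{\Gamma-H_1}$.

**Running time analysis.** By (4.1), we have $\gamma^2d\ge d^{2/3}$, so $d=n^{o(1)}$. The reduction therefore runs in time polynomial in $n$. Also, $k\le\exp(\gamma^2d/2+O(\gamma^4d))\le n^{0.26}$.

## 5. Correctness of the reduction

We show that no ball of radius $R$ has measure much larger than a quantity determined by the maximum cut. We then construct a random ball that contains almost any given client with nearly that probability.

### 5.1. Notations

Let $V=\max_\sigma\mathrm{val}(\sigma)$, and note that $0\le V\le4m\le2d$. Through Lemma 5.4, hidden constants depend only on $D$ and $g$, and in particular not on $C_0$. The notation $o(1)$ refers to $d\to\infty$. By (4.1), we have $\Gamma\to\infty$.

### 5.2. One cut gives many assignments

**Lemma 5.1.** *We have $V=2m+2\,\mathrm{maxcut}(G)$. Furthermore, there is a random vector $\sigma\in\{\pm1\}^d$ such that:*

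*(A) $\mathrm{val}(\sigma)=V$ always;*

*(B) $\mathbb E\sigma_i=0$ and $\mathbb E\sigma_i\sigma_j=0$ for all $i\ne j$;*

*(C) its coordinates have a dependency graph of maximum degree $O(1)$.*

*Proof.* Given any $\sigma$, define a cut by $\alpha_v=\sigma_{v,1}\sigma_{v,2}\sigma_{v,3}$. The four terms $b_T\sigma_T$ of an edge $uv$ have product $-\alpha_u\alpha_v$. Their sum is therefore at most $2$ if the edge is uncut, and at most $4$ otherwise. Hence $V\le2m+2\,\mathrm{maxcut}(G)$.

Conversely, fix a maximum cut $\alpha\in\{\pm1\}^N$. Independently for each vertex $v$, choose its three *shares* $\sigma_{v,1},\sigma_{v,2},\sigma_{v,3}$ uniformly, subject to their product being $\alpha_v$. For $e=uv$, set $\sigma_{e,j}=\sigma_{u,j}\sigma_{v,j}$. The four terms of $e$ are now $1,1,1,-\alpha_u\alpha_v$. This proves the formula for $V$, and (A).

Every coordinate is the product of a non-empty set of shares, with at most one share per vertex. Distinct coordinates have distinct sets, since $G$ is simple. So in both $\sigma_i$ and $\sigma_i\sigma_j$, after cancellation, some vertex contributes exactly one or two shares. That factor has mean zero and is independent of the rest. This proves (B).

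For (C), join two coordinates if they involve a common vertex of $G$. ∎

### 5.3. Fractional centers are not profitable

**Lemma 5.2.** *Let $a=1+\gamma^2/3$. For all $z\in\mathbb R^d$ and $s\in\mathbb R$,*
$$\Pr_{p\sim\mu}\big[\|p-z\|^2\le R^2+s\big]\le\exp\big(H(V)+4\Gamma+as/2\big).$$

*Proof.* Fix $x\in\mathbb R^d$, and let $\tau_i=\tanh x_i$. Conditioned on the set of active triples, the expectation of $e^{\langle x,p\rangle}$ is
$$\prod_i\cosh x_i\prod_{T\text{ active}}(1+\beta b_T\tau_T)\le e^Z\prod_i\cosh x_i,\qquad\text{where } Z=\beta\sum_{T\text{ active}}b_T\tau_T.$$
Changing the selection of coordinate $i$ deactivates at most one triple and activates at most one. Both contain $i$, so $Z$ changes by at most $2\beta|\tau_i|$. By (2.1),
$$\ln\mathbb Ee^{\langle x,p\rangle}\le\sum_i\ln\cosh x_i+\beta\nu\sum_Tb_T\tau_T+\frac{\beta^2}2\sum_i\tau_i^2.\tag{5.1}$$
Write $\tau_i=\gamma y_i$ and $\delta_i=|y_i^2-1|$. We bound the three terms of (5.1) in turn.

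For the first term, use the identity
$$\ln\cosh x_i=x_i\tau_i-\sum_{j\ge1}\frac{\tau_i^{2j}}{2j(2j-1)},$$
together with $x_i\tau_i\le x_i^2/(2a)+a\tau_i^2/2$. These give
$$\ln\cosh x_i-\frac{x_i^2}{2a}\le\frac{\gamma^2\tau_i^2}6-\frac{\tau_i^4}{12}=\frac{\gamma^4}{12}(1-\delta_i^2).$$

For the second term, let $\delta=\max_{i\in T}\delta_i$. Then $\max(0,1-\delta)^{3/2}\le|y_T|\le(1+\delta)^{3/2}$, and so $\big||y_T|-1\big|\le2\delta+\delta^2$. Rounding $y$ to a vector of signs gives
$$\sum_Tb_Ty_T\le V+D\sum_i(2\delta_i+\delta_i^2).$$
Since $\nu D\le1$, the second term is at most $\theta\gamma^4\big(\nu V+\sum_i(2\delta_i+\delta_i^2)\big)$.

The third term is at most $\theta^2\gamma^4\sum_i(1+\delta_i)/2$.

As $\theta\le1/24$, every $\delta\ge0$ satisfies
$$-\frac{\delta^2}{12}+\theta(2\delta+\delta^2)+\frac{\theta^2(1+\delta)}2\le-\frac{\delta^2}{24}+3\theta\delta+\frac{\theta^2}2\le55\theta^2.$$
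Our parameters satisfy $55\theta^2\gamma^4d=4\Gamma$. Summing the three bounds therefore gives
$$\ln\mathbb Ee^{\langle x,p\rangle}-\frac{\|x\|^2}{2a}\le\gamma^4\Big(\frac d{12}+\theta\nu V\Big)+4\Gamma.\tag{5.2}$$

Now take $x=az$. Since $\|p\|^2=d$, the event $\|p-z\|^2\le R^2+s$ is the same as
$$\langle x,p\rangle-\frac{\|x\|^2}{2a}\ge\frac a2(\gamma^2d-s)=\frac{\gamma^2d}2+\frac{\gamma^4d}6-\frac{as}2.$$
The claim follows from (5.2) and Markov's inequality. ∎

### 5.4. If there is a cut, then there is a cover

**Lemma 5.3.** *Let $\sigma$ be the random vector of Lemma 5.1. For all $p$ in a set of $\mu$-measure $1-o(1)$,*
$$\Pr_\sigma\big[\|p-\gamma\sigma\|\le R\big]\ge\exp\big(H(V)-\Gamma/2\big).$$

*Proof.* Fix $p\in\{\pm1\}^d$, and let $X=\langle\sigma,p\rangle$. The event in question is exactly $X\ge\gamma d$.

Let $\Psi(t)=\ln\mathbb E_\sigma e^{tX}$, and let $\kappa_r=\kappa_r(X)$. By Lemma 5.1(B), we have $\kappa_1=0$ and $\kappa_2=d$. By Lemma 5.1(C) and Theorem 2.4, we have $|\kappa_r|/r!\le d\cdot O(1)^r$. So the Taylor series of $\Psi$ converges on an interval of constant length, and it equals $\Psi$ there by analyticity. For $0\le t\le2\gamma$, uniformly in $p$,
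$$\begin{aligned}\Psi(t)&=dt^2/2+\kappa_3t^3/6+\kappa_4t^4/24+O(\gamma^5d),\\ \Psi'(t)&=dt+\kappa_3t^2/2+O(\gamma^3d),\\ \Psi''(t)&\le2d.\end{aligned}\tag{5.3}$$

*The cumulants for a typical client.* In terms of joint cumulants,
$$\kappa_r=\sum_{i_1,\dots,i_r}\kappa(\sigma_{i_1},\dots,\sigma_{i_r})\,p_{i_1}\cdots p_{i_r}.$$
Under $\mu$, a monomial has mean zero unless its indices of odd multiplicity form a (possibly empty) disjoint union of triples.

For $r=3$, only the six orderings of each triple $T$ contribute, and $\mathbb E_\mu p_T=\beta\nu b_T$. The corresponding joint cumulant is $\mathbb E\sigma_T$. By Lemma 5.1(A),
$$\mathbb E_\mu\kappa_3=6\beta\nu\sum_Tb_T\,\mathbb E\sigma_T=6\theta\nu\gamma V.$$

For $r=4$, only tuples whose indices are paired contribute. We have $\kappa(\sigma_i,\sigma_i,\sigma_j,\sigma_j)=-2(\mathbb E\sigma_i\sigma_j)^2$. By Lemma 5.1(B),
$$\mathbb E_\mu\kappa_4=-2d.$$

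A joint cumulant vanishes unless its indices are connected in the dependency graph. Thus, in $\kappa_3$ and $\kappa_4$, each $p_i$ appears in $O(1)$ monomials, each with coefficient $O(1)$.

The point $p$ can be generated from $O(d)$ independent variables: a selection and a uniform sign for each coordinate, and a sign pattern for each triple. Each of these variables affects $O(1)$ coordinates of $p$. By (2.1), both $\kappa_3$ and $\kappa_4$ have variance $O(d)$.

Since $\gamma^2d\ge d^{2/3}$, Chebyshev's inequality shows that, with probability $1-o(1)$ over $p$,
$$|\kappa_3-6\theta\nu\gamma V|\le\gamma^2d\qquad\text{and}\qquad|\kappa_4+2d|\le\gamma^2d.\tag{5.4}$$

*Tilting.* Fix $p$ satisfying (5.4). Then $\kappa_3=O(\gamma d)$, so $\Psi'(t)=dt+O(\gamma^3d)$ on $[0,2\gamma]$. By (4.1), we have $\sqrt d\le\gamma^3d$. Hence there is $t=\gamma+O(\gamma^3)$ with $\Psi'(t)=\gamma d+2\sqrt d$.

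Reweight the distribution of $\sigma$ by the density $e^{tX-\Psi(t)}$. Under the new distribution, $X$ has mean $\Psi'(t)$ and variance $\Psi''(t)\le2d$. It therefore lies in $[\gamma d,\gamma d+4\sqrt d]$ with probability at least $1/2$. Undoing the reweighting gives
$$\Pr_\sigma[X\ge\gamma d]\ge\tfrac12\exp\big(\Psi(t)-t\gamma d-4t\sqrt d\big).$$
We have $dt^2/2-t\gamma d\ge-\gamma^2d/2$. Together with (5.3) and (5.4), this yields
$$\ln\Pr_\sigma[X\ge\gamma d]\ge-\frac{\gamma^2d}2+\theta\nu\gamma^4V-\frac{\gamma^4d}{12}-O\big(\gamma^5d+\gamma\sqrt d\big).$$
The first three terms equal $H(V)$. By (4.1), the error is $O(\gamma^4d/C_0)$, which is at most $\Gamma/2$ when $C_0$ is large enough. ∎

### 5.5. The gap

Call a center $z\in\mathbb R^d$ *light* if both of the following hold:

(i) at most $e^{-c_0\gamma^4d}\,n/k$ clients are within distance $(1+c_0\gamma^4)R$ of $z$;

(ii) at most $n^{4/5}/k$ clients are within distance $(1-\gamma^2)R$ of $z$.

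**Lemma 5.4.** *With probability $1-o(1)$, the $n$ clients are distinct and the following hold.*

*(A) For a yes-instance, some $k$ balls of radius $R$ cover $(1-o(1))n$ clients.*

*(B) For a no-instance, every point of $\mathbb R^d$ is light.*

*Proof.* Every point has $\mu$-measure at most $2^{-d}(1+\beta)^{d/3}\le2^{-2d/3}$. So a collision has probability at most $n^22^{-2d/3}=o(1)$.

(A) By Lemma 5.1, we have $H(V)\ge H_1$. Take $k$ independent copies of $\gamma\sigma$ as centers. A client satisfying Lemma 5.3 is missed by all $k$ balls with probability at most
$$\exp\big(-ke^{H_1-\Gamma/2}\big)\le\exp\big(-e^{\Gamma/2}\big)=o(1).$$
The expected fraction of uncovered clients is thus $o(1)$, and Markov's inequality gives the claim.

(B) By Lemma 5.1, we have $H(V)\le H_1-\theta\nu g\gamma^4d=H_1-8\Gamma$. Assume that (2.2) holds. Its error term is at most $n^{0.51}\le n^{0.77}/k$. By Lemma 5.2 and the choice of $k$, every ball of squared radius $R^2+s$ contains at most
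$$\frac nk\big(2e^{-3\Gamma+as/2}+n^{-0.23}\big)$$
clients. Recall that $1\le a\le2$.

For (i), take $s=\Gamma$, since $(1+c_0\gamma^4)^2R^2\le R^2+\Gamma$. The factor in parentheses is at most $3e^{-2\Gamma}\le e^{-c_0\gamma^4d}$.

For (ii), take $s=-\gamma^2d$, since $(1-\gamma^2)^2R^2\le R^2-\gamma^2d$. The factor in parentheses is at most $2n^{-0.23}\le n^{-1/5}$. ∎

Testing whether a center is light only requires counting clients. So an algorithm that outputs a center that is not light whenever (A) holds also solves the problem of Fact 2.3.

### 5.6. The result

**Theorem 5.5.** *Let $\varphi$ be any service function, and let $\varepsilon>0$.*

*(A) The $k$-service problem has a $((1-1/e)J(\varphi)-\varepsilon)$-approximation running in time polynomial in $n$ and $d$.*

*(B) Under randomized Gap-ETH, it has no $(J(\varphi)+\varepsilon)$-approximation running in $2^{o(d)}n^{O(1)}$ time. This holds even if the algorithm may open $k\cdot n^{o(1)}$ centers.*

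*In particular, under this assumption, a polynomial-time constant approximation exists if and only if $\varphi$ is doubling.*

*Proof.* Part (A) is Lemma 3.1.

For (B), suppose that such an algorithm exists. Since $n=\lceil e^{2\gamma^2d}\rceil$, we can choose a constant $\gamma$ so small that the reduction, the algorithm and the lightness tests together take at most $2^{\delta_1d/2}$ time.

Let $\eta=c_0\gamma^4/3$. Since $J_\eta\le J$, there is $\ell>0$ with $\varphi(\ell)>0$ and
$$\varphi((1+\eta)\ell)\le(J+\varepsilon/2)\varphi(\ell).$$
The number $\ell$ is a constant, independent of the graph.

Scale $P$ by a rational factor that takes $R$ into $[\ell/(1+\eta),\ell]$. The radius in (i) then becomes at least $(1+3\eta)\ell/(1+\eta)\ge(1+\eta)\ell$.

For a yes-instance, Lemma 5.4(A) gives $\mathrm{opt}\ge(1-o(1))n\varphi(\ell)$. On the other hand, let $C$ consist of $k\cdot n^{o(1)}$ light centers. Only $n^{1+o(1)}e^{-c_0\gamma^4d}=o(n)$ clients are within distance $(1+\eta)\ell$ of $C$. Hence, for large $d$,
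$$\rho(C)\le o(n)+(J+\varepsilon/2)n\varphi(\ell)<(J+\varepsilon)\,\mathrm{opt}.$$
So on a yes-instance the algorithm must output a center that is not light. On a no-instance there is no such center. This contradicts Fact 2.3. ∎

The bound in (B) is attained for every value of $J$. Indeed, for the function that equals $1$ on $[0,1]$ and $\alpha$ beyond, every solution is an $\alpha$-approximation.

**Theorem 5.6.** *Let $\varphi(\ell)=\exp(-\ell^q)$ for a fixed $q>0$, and assume randomized Gap-ETH.*

*(A) A $(1-1/e-\varepsilon)$-approximation can be computed in $d\,n^{O(\log n\log\log n)}$ time. No constant approximation can be computed in $(nd)^{o(\sqrt{\log n})}$ time.*

*(B) For every $\delta>0$, an $\Omega(n^{-\delta})$-approximation can be computed in polynomial time. An $n^{-o(1)}$-approximation cannot.*

*Proof.* The algorithms are those of Lemma 3.2.

Let $c_1=c_0/(2q+2)$. Scale $P$ so that $R$ becomes a length $\ell$ with $L:=\ell^q\in[c_1\gamma^2d/2,\ c_1\gamma^2d]$. For a yes-instance, $\mathrm{opt}\ge ne^{-L}/2$.

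Let $C$ consist of $k$ light centers. Splitting the clients at the two radii in (i) and (ii) gives
$$\frac{\rho(C)}{ne^{-L}}\le n^{-1/5}e^{L}+e^{-c_0\gamma^4d}\,e^{L(1-(1-\gamma^2)^q)}+e^{-L((1+c_0\gamma^4)^q-1)}.$$
The first term is at most $e^{-\gamma^2d/5}$. The second is at most $e^{-c_0\gamma^4d/2}$, because $1-(1-\gamma^2)^q\le(q+1)\gamma^2$. The third is $e^{-\Omega(\gamma^6d)}$. So, for a constant $c_2>0$ independent of $\gamma$, any approximation ratio larger than $6e^{-c_2\gamma^6d}$ suffices to solve the problem of Fact 2.3.

For (A), choose $\gamma$ so that $\gamma^6d$ is a sufficiently large constant, up to rounding. This satisfies (4.1). Then $\log n=\Theta(d^{2/3})$, and so $(nd)^{o(\sqrt{\log n})}=2^{o(d)}$.

For (B), choose $\gamma$ to be a small constant, as in Theorem 5.5. Then $6e^{-c_2\gamma^6d}=n^{-\Omega(1)}$. ∎

## 6. Approximation schemes are doubly exponential

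Theorem 5.5 does not exclude an approximation scheme when $J(\varphi)=1$. To exclude it, we replace each client by a cloud of points. The cloud averages $\varphi$ into a function that is locally linear in the squared distance, which turns the problem into $k$-means.

We use three known results.

- For some constant $\xi>0$, the following problem is NP-hard [ACKS15]. Given a set $Q$ of $m$ points of diameter at most $2$, an integer $k\le m$ and a number $T$, decide whether $\min_{|C|=k}\sum_{q\in Q}\mathsf d(q,C)^2$ is at most $T$ or at least $T+\xi m$. (The points are the edge incidence vectors of a bounded-degree triangle-free graph.)
- For any fixed set of $r$ points, a random linear map into dimension $O(\zeta^{-2}\log r)$ multiplies all their squared distances by factors in $[1,1+\zeta]$, with high probability [JL84].
- A $1$-Lipschitz map from a subset of one Euclidean space into another extends to a $1$-Lipschitz map on the whole space [Kir34].

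The last two were combined in the same way by Lee et al. [LLMPT21].

**Theorem 6.1.** *Let $\varphi$ be a service function that is not constant on $(0,\infty)$. There is $\varepsilon>0$ such that $(1-\varepsilon)$-approximating $k$-service is NP-hard under randomized reductions, already for $d=O(\log n)$. Consequently, no such approximation runs in $n^{2^{o(d)}}$ time, unless 3SAT has a randomized $2^{N^{o(1)}}$ time algorithm.*

*Proof.* Let $f(u)=\varphi(\sqrt u)$. Choose rationals $0<A<B$ such that the right limits of $f$ satisfy $f(A^+)>f(B^+)$. For $u>-A$, let
$$\psi(u)=\frac1{B-A}\int_A^Bf(s+u)\,ds.$$
The function $\psi$ is Lipschitz, and its right derivative at $0$ is $-h$ for some $h>0$. We can therefore fix $\lambda>0$ such that
$$|\psi(\lambda^2u)-\psi(0)+h\lambda^2u|\le\omega:=h\lambda^2\xi/8\qquad\text{for all }u\in[0,4].\tag{6.1}$$
Next choose a sufficiently small constant $\zeta>0$, and then a sufficiently large constant $M$. Put $s_j=A+j(B-A)/M$ for $j=1,\dots,M$. Since $f$ is monotone with values in $[0,1]$,
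$$\Big|\sum_{j=1}^Mf(s_j+u)-M\psi(u)\Big|\le1.\tag{6.2}$$

*The instance.* Given $(Q,k,T)$, let $P$ consist of the $n=mM$ points
$$p_{q,j}=(\lambda q,\ \sqrt{s_j}\,e_{q,j}),\qquad q\in Q,\ 1\le j\le M,$$
where the $e_{q,j}$ are orthonormal vectors in new coordinates. Let $C^*$ be an optimal set of $k$-means centers, chosen in the convex hull of $Q$.

Map $P$ randomly into dimension $O(\log n)$, and round to rational coordinates, obtaining $P'$. With high probability, the squared distances within $P$, and between $P$ and the points $(\lambda c,0)$ for $c\in C^*$, are multiplied by factors in $[1,1+\zeta]$. All these distances are at least $\sqrt A$, so the rounding can be absorbed into the distortion. The instance is $(P',k)$.

*Low $k$-means cost.* Use the images of the points $(\lambda c,0)$, for $c\in C^*$, as centers. Let $u_q=\mathsf d(q,C^*)^2\le4$. The image of $p_{q,j}$ is at squared distance at most $s_j+\lambda^2u_q+O(\zeta)$ from these centers. If $\sum_qu_q\le T$, then (6.1) and (6.2) show that the service is at least
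$$M\sum_q\big(\psi(\lambda^2u_q)-O(\zeta)-1/M\big)\ge n\psi(0)-Mh\lambda^2T-2\omega n.$$

*High $k$-means cost.* Consider any $k$ centers for $P'$. The map $P'\to P$ is $1$-Lipschitz. Extend it, apply it to the centers, and project the results onto the convex hull of $P$. No distance between a client and a center increases.

Each resulting center has the form $(\lambda c,w)$, with $c$ in the convex hull of $Q$ and $\|w\|^2\le B$. Its squared distance to $p_{q,j}$ is at least
$$\lambda^2\|q-c\|^2+s_j-2\sqrt B\,|w_{q,j}|.$$
The subtracted term exceeds $\zeta$ for at most $4B^2/\zeta^2$ pairs $(q,j)$.

Let $u_q\le4$ now denote the squared distance from $q$ to the nearest of the $k$ points $c$. All but $4mB^2/\zeta^2$ of the clients $p_{q,j}$ are at squared distance at least $s_j+\lambda^2u_q-\zeta$ from every center. If the optimal $k$-means cost is at least $T+\xi m$, then so is $\sum_qu_q$. The service is then at most
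$$M\sum_q\big(\psi(\lambda^2u_q)+O(\zeta)+1/M\big)+\frac{4mB^2}{\zeta^2}\le n\psi(0)-Mh\lambda^2T-6\omega n.$$

The two cases differ by $4\omega n$, and $\mathrm{opt}\le n$. So a $(1-2\omega)$-approximation distinguishes them.

Finally, a 3SAT formula of size $N$ leads to $n=N^{O(1)}$ and $d=O(\log N)$. For these values, $n^{2^{o(d)}}=2^{N^{o(1)}}$. ∎

## 7. Discussion

In unrestricted dimension, and under randomized Gap-ETH, the non-trivial service functions fall into two classes. The doubling functions have a constant approximation but no approximation scheme. The others have no constant approximation in polynomial time.

A factor of $1-1/e$ remains between the bounds of Theorem 5.5. The exact threshold is not always $J(\varphi)$, since Theorem 6.1 applies to $1/(1+\ell)$ and $1/(1+\ell^2)$, where $J=1$. What is the threshold for these two functions?

The exponent of the running time is also open. The gap covering problem needs $n^{\Omega(1/\sqrt\eta)}$ time, while Lemma 2.2 has an exponent that is nearly linear in $1/\eta$. For Gaussian service, this is the gap between $\sqrt{\log n}$ and roughly $\log n$ in Theorem 5.6.

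Finally, Lemma 3.2 shows that the hardness in Theorem 5.5 cannot be upgraded to NP-hardness for all $\varphi$, unless NP has quasi-polynomial algorithms. Does it follow from ETH alone?

## Appendix A. Candidate centers

We prove Lemma 2.2 by an iteration in the style of [BHI02, She19].

### A.1. Algorithm

A *step* replaces a point $y$ by $y+2^{-j}(p-y)$, for some $p\in P$ and some integer $1\le j\le\log_2(8/\eta)$. Let $F$ be the set of all points reachable from a point of $P$ in at most $t=\lceil6\eta^{-1}\ln(1/\eta)\rceil$ steps. It can be enumerated within the stated time.

### A.2. Analysis

Fix $c\in\mathbb R^d$, and let $r_0=\mathsf d(c,P)$. Start at a point $y\in P$ nearest to $c$. We maintain the invariant $u:=\|y-c\|\le r_0$.

Suppose that some $p\in P$ has $L:=\|y-p\|>(1+\eta)r$, where $r=\|c-p\|\ge r_0$. The triangle inequality gives $u>\eta r_0$ and $L\le2r$. The component of $c-y$ in the direction of $p-y$ is
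$$h=\frac{u^2+L^2-r^2}{2L}\ge\frac{u^2+2\eta r^2}{4r}.$$
It follows that $h\ge u\sqrt{\eta/2}$ and $h/L\ge\eta/4$. Also, $h\le u<L$. So one of the permitted steps toward $p$ has length in $(h/2,h]$. This step decreases $u^2$ by at least $3h^2/4\ge(3\eta/8)u^2$.

After $t$ such steps, we would have $u\le\eta r_0$, and then no such point $p$ exists. The process therefore stops within $t$ steps, at a point of $F$ with the required property. ∎
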